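# A Short Proof of the Selection Consistency of Forward Regression With a Residual Stopping Rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Forward Regression builds a linear model by repeatedly adding the predictor that most reduces the residual sum of squares. Xie, Li, Xia and Yan (2020) stated that it recovers the true model when stopped at the noise level. The setting is Gaussian noise of known variance, unit-length predictors, an exact recovery condition on the design, and a lower bound on the nonzero coefficients. This paper gives a short, self-contained proof of that theorem with the same bound and the same stopping rule. One linear map reduces the comparison of relevant and irrelevant predictors to the triangle inequality. The proof needs no recursion on projected designs, no union bound, and no growth condition on the number of predictors.

**INDEX TERMS** Forward regression, orthogonal least squares, variable selection, selection consistency, exact recovery condition.

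## I. INTRODUCTION

Many regression problems have far more candidate predictors than observations, although only a few predictors affect the response. Searching all subsets is then impractical, and variables are often added greedily, one at a time. Such a procedure identifies the true model only if every choice is correct and it stops at the right moment.

### A. BACKGROUND

Two greedy rules are in common use. Orthogonal Matching Pursuit (OMP) adds the predictor most correlated with the current residual. Forward Regression (FR), also called Orthogonal Least Squares, adds the predictor that gives the best fit after refitting. Wang (2009) studied FR as a screening method. Xie et al. (2020) equipped it with a threshold on the residual and called the result the improved FR. Their Theorem 1 gives conditions under which it selects exactly the relevant variables.

### B. MOTIVATION

FR is harder to analyze than OMP because it divides each correlation by the length of the part of the predictor not yet explained. These denominators differ between predictors and change at every step. Earlier proofs either bound them or track them recursively. Our aim is a proof that does neither. The contribution is this proof, not the recovery guarantee itself.

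Section II reviews the earlier arguments. Section III states and proves the theorem. Section IV gives two examples that explain the conventions in its statement, and Section V concludes.

## II. LITERATURE REVIEW OF GREEDY SELECTION

Consider the model

$$y=X\beta+\varepsilon, \tag{1}$$

where $X=(x_1,\dots,x_d)\in\mathbb R^{n\times d}$ has unit-length columns and $T=\{j:\beta_j\ne0\}$ is the true model. Write $X_S$ for the columns indexed by $S$, and $H_S$ for the orthogonal projection onto their span. Norms without a subscript are Euclidean. When $X_T$ has full column rank, put

$$\mu=\max_{j\notin T}\big\|(X_T^\top X_T)^{-1}X_T^\top x_j\big\|_1, \tag{2}$$

with an empty maximum read as zero.

Tropp (2004) proved that OMP recovers $T$ from noiseless data under the exact recovery condition $\mu<1$. Zhang (2009) and Cai and Wang (2011) treated noisy data. The coefficient bound and stopping threshold used below already appear, for OMP, in the latter paper.

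Soussen et al. (2013) extended Tropp's noiseless theorem to FR. For $S\subsetneq T$ and $j\notin T$, they study

$$F_S(j)=\sum_{i\in T\setminus S}|a_i|\,\frac{\|(I-H_S)x_i\|}{\|(I-H_S)x_j\|},\qquad a=(X_T^\top X_T)^{-1}X_T^\top x_j. \tag{3}$$

Their main technical work is a recursion for (3) as $S$ gains one element. From it they deduce that $F_S(j)$ cannot increase once it is below one.

Hashemi and Vikalo (2016) analyzed one step of FR under bounded noise, assuming $\max_jF_S(j)<1$ at that step. They use pseudoinverses of the projected and renormalized design. Other noisy analyses, such as those of Herzet et al. (2014) and Lu et al. (2022), assume small pairwise correlations.

Xie et al. (2020) treat the first step separately and then argue by induction. They use a lemma on the decrease of the residual, an additional constant that bounds the denominators, several Gaussian tail estimates, and a further calculation for the stopping rule.

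The shortest other route that we know combines the monotonicity lemma of Soussen et al., the one-step argument of Hashemi and Vikalo, and the stopping argument of Cai and Wang. The proof below uses none of these results. It never introduces (3), and a single lower bound serves both selection and stopping.

We do borrow ideas. Step 1 is a variant of the eigenvalue estimates of Zhang and of Cai and Wang. Expanding an irrelevant column along the relevant ones is Tropp's idea, and Hashemi and Vikalo also isolate the noise orthogonal to the true model. To our knowledge, the use of the linear map in Step 2 is new.

## III. SELECTION CONSISTENCY OF FR

### A. MODEL SETUP AND TECHNICAL CONDITIONS

In model (1), let $X$ be fixed, $n\ge2$, and $T\neq\emptyset$. We assume the following.

**(A1)** $\varepsilon\sim N(0,\sigma^2I_n)$, with $\sigma>0$ known.

**(A2)** $\|x_j\|=1$ for all $j$, and the smallest eigenvalue $\lambda_{\min}$ of $n^{-1}X_T^\top X_T$ is positive.

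**(A3)** $\mu<1$.

These are assumptions of Xie et al. (2020). Their condition (C2) defines $\lambda_{\min}$, and their proofs use $\|x_j\|=1$ and $\mu<1$. The transposes in their printed formula for $\mu$ are misplaced, so that the dimensions do not match. Formula (2) is the $\ell_1$ norm on $\mathbb R^{|T|}$ with which their Step 1 works. We do not need their uniform eigenvalue bounds, their projection bound (C3), or their growth condition (C4).

### B. FR ALGORITHM WITH THE STOPPING RULE

Set

$$b=\sigma\sqrt{n+2\sqrt{n\log n}},\qquad RSS(S)=\|(I-H_S)y\|^2.$$

**Algorithm 1** (the improved FR of Xie et al.)

- **Step 1 (Initialization).** Start from $S=\emptyset$.
- **Step 2 (Selection).** Add to $S$ an index $j\notin S$ with the largest gain $\Omega_j=RSS(S)-RSS(S\cup\{j\})$, breaking ties arbitrarily.
- **Step 3 (Stopping).** Return $S$ if $RSS(S)\le b^2$. Otherwise repeat the selection.

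The same formula defines $\Omega_j=0$ for $j\in S$.

### C. MAIN RESULT

We first record the standard formula for the gain, with its denominator cleared.

**Lemma 1:** Fix $S$, and put $H=H_S$ and $r=(I-H)y$. Every unit-length column $x_j$ satisfies

$$(x_j^\top r)^2=\Omega_j\,\big(1-\|Hx_j\|^2\big). \tag{4}$$

**Proof of Lemma 1:** Let $z=(I-H)x_j$, so that $z^\top r=x_j^\top r$ and $\|z\|^2=1-\|Hx_j\|^2$. If $z=0$, both sides of (4) vanish. Otherwise, adding $x_j$ removes from $r$ its projection onto $z$, and so $\Omega_j=(z^\top r)^2/\|z\|^2$. ∎

**Theorem 1:** Assume (A1)–(A3) and

$$\beta_{\min}:=\min_{i\in T}|\beta_i|\ \ge\ \frac{2\sigma\sqrt{n^{-1}\big(1+2\sqrt{(\log n)/n}\,\big)}}{(1-\mu)\lambda_{\min}}. \tag{5}$$

On the event $\|\varepsilon\|<b$, Algorithm 1 selects a relevant variable at every step and stops after exactly $|T|$ steps, with $S=T$. The probability of this event tends to one as $n\to\infty$.

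**Proof of Theorem 1:** Let $\lambda=n\lambda_{\min}$ be the smallest eigenvalue of $X_T^\top X_T$. The numerator in (5) equals $2b/n$, so (5) says that

$$\lambda\beta_{\min}\ge\frac{2b}{1-\mu}. \tag{6}$$

Suppose $\|\varepsilon\|<b$. Fix any $S\subsetneq T$, possibly empty, take $H$ and $r$ as in Lemma 1, and put

$$M=\max_{i\in T}\sqrt{\Omega_i}.$$

**Step 1 (Some relevant gain is large).** Let $v=(I-H)X\beta$. It is orthogonal to the columns in $S$ and differs from $X\beta$ by a combination of them. Hence $v=X_Tu$, where $u_i=\beta_i$ for $i\in T\setminus S$.

For $i\in T$, (4) gives $|x_i^\top r|\le M$. Since $v=r-(I-H)\varepsilon$, it follows that $|x_i^\top v|<M+b$. Therefore

$$\lambda\beta_{\min}\sum_{i\in T\setminus S}|\beta_i|\ \le\ \lambda\|u\|^2\ \le\ \|v\|^2=\sum_{i\in T\setminus S}\beta_i\,x_i^\top v\ <\ (M+b)\sum_{i\in T\setminus S}|\beta_i|.$$

Cancelling the sum and using (6), we get

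$$M>\lambda\beta_{\min}-b\ge\frac{b}{1-\mu}. \tag{7}$$

**Step 2 (Every irrelevant gain is smaller).** Define the linear map

$$L:\mathbb R^n\to\mathbb R^{n+1},\qquad Lx=\big(M\,Hx,\ x^\top r\big).$$

By (4), every column satisfies

$$\|Lx_j\|^2=M^2\,\|Hx_j\|^2+\Omega_j\,\big(1-\|Hx_j\|^2\big). \tag{8}$$

Thus $\|Lx_j\|^2$ is a weighted average of $M^2$ and $\Omega_j$. In particular, $\|Lx_i\|\le M$ for all $i\in T$.

Now let $j\notin T$. Projecting $x_j$ onto the span of $X_T$ gives

$$x_j=\sum_{i\in T}a_ix_i+w,\qquad \|a\|_1\le\mu,\quad X_T^\top w=0,\quad \|w\|\le1.$$

Here $Hw=0$ and $w^\top r=w^\top y=w^\top\varepsilon$, so $\|Lw\|\le b$. The triangle inequality and (7) yield

$$\|Lx_j\|\le\mu M+b<M.$$

By (8), this forces $\Omega_j<M^2$. Hence every index with the largest gain belongs to $T\setminus S$.

**Step 3 (Stopping rule).** No gain exceeds the current residual sum of squares, so (7) gives $RSS(S)\ge M^2>b^2$. At every $S\subsetneq T$, the algorithm therefore continues and adds a relevant variable. It reaches $T$ after $|T|$ steps and stops there, because

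$$RSS(T)=\|(I-H_T)\varepsilon\|^2<b^2.$$

Finally, $\|\varepsilon\|^2/\sigma^2$ has mean $n$ and variance $2n$. Chebyshev's inequality gives

$$P(\|\varepsilon\|\ge b)\le\frac{2n}{4n\log n}=\frac1{2\log n}\longrightarrow0.\qquad ∎$$

**Remark 1:** Xie et al. conclude that recovery holds with probability tending to one, which is what we have just proved. A better rate requires only a better chi-square bound. Cai et al. (2009, Lemma 5.1) proved that $\varepsilon\sim N(0,\sigma^2I_n)$ satisfies $P(\|\varepsilon\|\le b)\ge1-1/n$. Since $P(\|\varepsilon\|=b)=0$, the conclusion of Theorem 1 holds with probability at least $1-1/n$.

**Remark 2:** Apart from the final probability estimate, the proof is deterministic. Under (A2) and (A3), it works for any stopping threshold $b>\|\varepsilon\|$ such that $\lambda\beta_{\min}\ge(2-\mu)b/(1-\mu)$, since this suffices for (7). The factor $2$ in (5) can therefore be replaced by $2-\mu$. Taking $\varepsilon=0$ and $b$ small also reproves the sufficiency part of Theorem 2 of Soussen et al. (2013).

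## IV. NUMERICAL EXAMPLES

The notation of Xie et al. might suggest other readings of the scaling and of $\mu$. The following examples, which can be checked by hand, show that the theorem is false under those readings.

**Example 1 (Scaling):** Condition (6) is the form of the hypothesis used in the proof of Xie et al., where $\lambda$ is also written $\lambda_{\min}$. It does not say that coefficients of order $\sigma n^{-1/2}$ suffice, because unit-length columns force $\lambda_{\min}\le1/n$.

To obtain that order, one would have to insert $\lambda$ for $\lambda_{\min}$ in (5), or use columns of length $\sqrt n$. Take $T=\{1\}$ and $X=\rho I_n$, with $\rho=1$ in the first case and $\rho=\sqrt n$ in the second. Both readings permit $\beta_1=2b/n$. The mean of $y_1$ is then at most $2b/\sqrt n$, which is bounded for fixed $\sigma$, while $\max_{j>1}|y_j|\to\infty$ in probability. FR first selects the largest $|y_j|$, so its first choice is wrong with probability tending to one.

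**Example 2 (Definition of $\mu$):** The norm in (2) is that of the coefficients of the projection $H_Tx_j$. It cannot be replaced by the norm of the projection itself.

For $n\ge5$, let $e_1,\dots,e_n$ be the standard basis. Choose an orthonormal basis $x_1,\dots,x_4$ of the span of $e_1,\dots,e_4$ whose sum is $2e_1$, and put

$$x_5=\tfrac35e_1+\tfrac45e_5,\qquad \beta=(B,B,B,B,0)^\top,\quad B>0.$$

The $\ell_1$ and $\ell_2$ norms of $H_Tx_5$ both equal $3/5$, whereas $\mu=6/5$. We have $x_5^\top X\beta=6B/5$ and $x_i^\top X\beta=B$ for $i\le4$. As $B\to\infty$, FR therefore selects the irrelevant variable first with probability tending to one.

## V. CONCLUDING REMARKS

Under (A1)–(A3) and the coefficient bound (5), selection consistency of the improved FR follows from one eigenvalue estimate, one triangle inequality, and Chebyshev's inequality. The reason is geometric. The convex set $\{x:\|Lx\|\le M\}$ contains every relevant predictor and its negative. The hypotheses place every irrelevant predictor in its interior, and a unit-length predictor in the interior cannot attain the best gain.

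Like the original theorem, the result needs a known noise variance and coefficients that are large relative to the norm of the whole noise vector. Step 2, however, involves the noise only through the inner products $w^\top\varepsilon$. It may therefore also be useful for studying weaker signals under other stopping rules.
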